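\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,lmodern,enumitem}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\setlist{noitemsep}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\Ag}{\mathcal{A}}
\newcommand{\Loc}{\mathcal{L}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\inn}{\operatorname{int}}
\newcommand{\we}{\mathsf{w}}
\newcommand{\so}{\mathsf{s}}

\begin{document}

\title{A Two-Fifths Threshold for the Decidability of Synchronous Tasks with Lying Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Directed hypergraphs can describe the beliefs of agents who may have been lied to. We ask which tasks honest agents can solve by acting on such beliefs. There are $n$ agents, who exchange unsigned messages in synchronous rounds over a complete network, and at most $t<n$ of them lie. For every fixed $n$ and $t$, we prove that the solvability of finite tasks by deterministic protocols is decidable if and only if $n\leq 3$ or $t<2n/5$. Thus decidability extends beyond the one-third bound for Byzantine agreement, but is lost while the honest agents still form a majority. For $t<2n/5$, we also characterize the solvable tasks by an extension property of finite hypergraphs. The proof rests on the fact that, in this range, the scenarios that liars can sustain forever are one-dimensional.\medskip

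\noindent\textbf{Keywords:} Doxastic logic, hypergraphs, lying, Byzantine faults, distributed tasks, decidability, symbolic dynamics.
\end{abstract}

\section{Introduction}\label{sec:intro}

A \emph{distributed task} prescribes which outputs a group of agents may produce on given inputs. Each agent has to choose her output on the basis of her local state alone. Whether a task is solvable therefore depends on how global states overlap in local states. This observation connects task solvability with the simplicial semantics of knowledge \cite{GLR}.

Van Ditmarsch et al.~\cite{DGLMS} extend this semantics to belief by means of \emph{directed hypergraphs}. A global state is split into a \emph{tail} and a \emph{head}, and an agent considers it possible if her local state lies in its tail. They leave open how to model agents who lie, for example about their preferences in a vote, and who thereby force the honest agents to act on mere beliefs. In the present paper, the tail of a global state consists of the agents who have not lied so far. Belief then becomes knowledge under the assumption of one's own honesty, in the spirit of Moses and Shoham~\cite{MS}. Other dynamics for lying and for simplicial belief can be found in \cite{vD,Sink}. Our question is what honest agents can achieve in this setting, and whether this can be read off from the specification of a task.

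In the terminology of distributed computing, we consider deterministic synchronous protocols for $n$ fully connected agents, with at most $t$ \emph{Byzantine} agents and without signatures. If $t<n/3$, the honest agents can agree on a vector of inputs in $t+1$ rounds \cite{PSL}, and solvability reduces to a finite check. If $n\geq3$ and $t\geq n/3$, agreement is impossible \cite{PSL,FLM}, but non-trivial tasks remain solvable \cite{Lamport}. Reznik~\cite{Reznik} recently showed that solvability is undecidable if $n\geq5$ and $n-t\leq\lfloor 2n/5\rfloor-[n\equiv3 \bmod 5]$, that is, if roughly three fifths of the agents may lie. He sketches an extension to about one half and leaves the rest of the range $t\geq n/3$, $n\geq 3$ open, including the case of three agents. For asynchronous systems, undecidability under crashes goes back to \cite{GK,HR}, and Byzantine tasks are studied in \cite{MTH}.

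We settle all remaining cases. For fixed $0\leq t<n$, \emph{the solvability of finite tasks is decidable if and only if $n\leq3$ or $5t<2n$}. For instance, it is decidable for six agents with two liars and for eight agents with three liars, although agreement is impossible in both cases. It is undecidable for five agents with two liars.

The main part of the proof concerns decidability. We work with \emph{scenarios}, which generalize the hexagon used by Fischer, Lynch and Merritt~\cite{FLM}. If $5t<2n$, a counting argument shows that scenarios cannot branch. This resembles the linear structure of graphs without induced claws and nets \cite{BD}. We deduce that a task is solvable exactly if every finite scenario has a \emph{robust} solution, one that can be reused wherever a large region of another scenario maps to it. This condition, and the combination of markers \cite{Krieger} with a Ramsey argument, are modeled on the characterization of split epimorphisms of subshifts by Salo and T\"orm\"a~\cite{ST}; see also \cite{Balliu} for local problems on paths. The additional difficulty here is that there is no given path to compute on. An agent does not know which groups are honest, and a group that looks honest for any number of rounds may be exposed in the next one. For undecidability, we combine the simulation of Turing machines on grids \cite{NS} and Reznik's self-certifying colors \cite{Reznik} with a branching scenario that exists exactly from two fifths onwards. The inequality $5t<2n$ also occurs as a necessary condition for Byzantine $2$-set agreement \cite{BIR}.

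Section~\ref{sec:prelim} fixes our terminology. Section~\ref{sec:lying} defines the lying update and relates solvability to scenarios. In Section~\ref{sec:structure}, we determine the shape of scenarios for $5t<2n$. Section~\ref{sec:decidable} contains the characterization and the decision procedure, and Section~\ref{sec:undecidable} the matching undecidability result. Open questions are collected in Section~\ref{sec:conclusion}.

\section{Preliminaries}\label{sec:prelim}

We fix a set $\Ag$ of $n\geq1$ agents, also called \emph{colors}, and an integer $t$ with $0\leq t<n$. In a \emph{hypergraph model} \cite{DGLMS}, every vertex has a color and carries the values of that agent's local variables. A directed hyperedge $E$ is a set of differently colored vertices, partitioned into a tail and a head. One writes $E\vartriangleright_a E'$ if some $a$-colored vertex of $E$ lies in the tail of $E'$. Agent $a$ \emph{believes} a property at $E$ if it holds at every $E'$ with $E\vartriangleright_a E'$. Tasks only constrain the honest agents, so we also need undirected structures that represent tails.

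\begin{definition}[Labeled Hypergraph]
Let $I$ be a finite non-empty set of inputs. A \emph{labeled hypergraph} $S$ consists of a set $V(S)$, a coloring $\chi:V(S)\to\Ag$, an input map $\iota:V(S)\to I$ and a family of subsets of $V(S)$, called \emph{teams}. Every team has at least $n-t$ vertices, and these have distinct colors. A \emph{morphism} is a map of vertices that preserves colors and inputs and sends teams to teams.
\end{definition}

For $U\subseteq V(S)$, we write $S[U]$ for the labeled hypergraph on $U$ that has the teams contained in $U$. Two distinct vertices are \emph{adjacent}, or \emph{neighbors}, if they share a team. Paths, distances and components refer to this graph. We write $N_k(U)$ for the set of vertices at distance at most $k$ from $U$, and put $\inn_k(U):=\{v\mid N_k(v)\subseteq U\}$. Two teams \emph{meet} if they share a vertex.

\begin{definition}[Task]
A \emph{task} is given by finite non-empty sets $I$ and $O$ and a labeled hypergraph $\Delta$ on $\Ag\times I\times O$, where $\chi$ and $\iota$ are the first two projections. A \emph{solution} of a labeled hypergraph $S$ is a morphism $S\to\Delta$.
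\end{definition}

A team of $\Delta$ lists some agents, their inputs, and outputs that are acceptable when these are the correct agents. Inputs that are not supposed to occur are handled by accepting all outputs. This is the notion of task used in \cite{Reznik}.

Besides Ramsey's theorem and the undecidability of the halting problem, we rely on two known results. \emph{Cost monadic logic} extends monadic second-order logic by atoms $|Z|\leq N$, which may only occur positively. Here $Z$ is a set variable and $N$ is a single free variable ranging over $\mathbb N$.

\begin{fact}[{\cite[Theorem~2.1]{Colcombet}}]\label{fact:cost}
Given a finite alphabet and a sentence of cost monadic logic, it is decidable whether there is a value of $N$ for which the sentence holds in all finite words.
\end{fact}

\begin{fact}[{\cite[Theorem~II.2]{HW}}]\label{fact:sum}
A separable metrizable space that is a countable union of closed zero-dimensional subspaces is zero-dimensional, i.e., it has a basis of clopen sets.
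\end{fact}

\section{Hypergraph Semantics for Lying Agents}\label{sec:lying}

In every round, an honest agent sends her local state to everybody, whereas a liar may send a different state to each recipient. The possible local states of $a$ after $r$ rounds are given by
\[
\Loc_0^a:=\{a\}\times I,\qquad \Loc_{r+1}^a:=\{a\}\times\prod_{b\in\Ag}\Loc_r^b .
\]
In a state $s=(a,(m_b)_{b\in\Ag})$, the entry $m_a$ is the previous state of $a$ and the other entries are the messages she received. We put $\chi(s):=a$ and $\iota(s):=\iota(m_a)$. The local variables of an agent describe her input.

\begin{definition}[Lying Update]
The model $M_r$ has the vertex set $\bigcup_a\Loc_r^a$. The hyperedges of $M_0$ are all sets with one vertex of each color, and their heads are empty. A hyperedge of $M_{r+1}$ arises from a hyperedge $E=\{s_a\mid a\in\Ag\}$ of $M_r$ and from messages $m_{ba}\in\Loc_r^b$ with $m_{aa}=s_a$ as follows:
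\begin{itemize}
\item its vertices are the states $s'_a:=(a,(m_{ba})_{b\in\Ag})$,
\item $s'_b$ is in its tail iff $s_b$ is in the tail of $E$ and $m_{ba}=s_b$ for all $a$,
\item its head is required to have at most $t$ vertices.
\end{itemize}
\end{definition}

The vertices of a hyperedge record all earlier states and messages, so they determine who has lied. Hence $M_r$ is simple and $n$-uniform in the sense of \cite{DGLMS}, and it validates the logic $\mathsf{K45}^L_n$ studied there.

\begin{definition}[Solvability]
A \emph{decision map} is a map $\delta$ from the vertices of $M_r$ to $V(\Delta)$ that preserves colors and inputs. A hyperedge is \emph{acceptable} if $\delta$ sends every subset of its tail with at least $n-t$ elements to a team of $\Delta$. The task is \emph{solvable in $r$ rounds} if some $\delta$ makes all hyperedges of $M_r$ acceptable. It is \emph{solvable} if this holds for some $r$.
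\end{definition}

Subsets of the tail are included because a faulty agent may refrain from lying. The definition is thus the usual one for deterministic Byzantine protocols, in full-information form. Every hyperedge $E$ satisfies $E\vartriangleright_a E$ for some $a$. So $\delta$ solves the task just in case every agent, in every global state, believes that the global state is acceptable. Since $M_r$ is finite, solvability in a given number of rounds is decidable.

\begin{definition}[Scenario]
A \emph{scenario} is a labeled hypergraph in which every vertex has at most one neighbor of each color.
\end{definition}

In a scenario, two teams that meet contain the same vertex of every color that they share. We now define a scenario that describes all rounds at once. A \emph{route} of length $k\geq0$ is a word $a_0\ldots a_k$ over $\Ag$ with $a_i\neq a_{i+1}$ and $a_i\neq a_{i+2}$ throughout. A \emph{view} of $a$ is a map $x$ from the routes starting with $a$ to $I$. Intuitively, $x(abc)$ is the input of $c$ as reported to $a$ by $b$. We put $\chi(x):=a$, $\iota(x):=x(a)$ and $x\cdot a:=x$. For $b\neq a$, the view $x\cdot b$ of $b$ is defined by
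\[
(x\cdot b)(ba\rho):=x(a\rho),\qquad (x\cdot b)(\rho):=x(a\rho)\ \text{ if $\rho$ does not start with $ba$.}
\]
It is the view that $b$ would have if she were honest. Note that $x\cdot b\cdot a=x$.

\begin{definition}[View Space]
The scenario $X$ has all views as vertices. Its teams are the sets $e$ with $|e|\geq n-t$ such that $x\cdot\chi(y)=y$ for all $x,y\in e$.
\end{definition}

We give the set $X_a$ of views of $a$ the product topology. Then $X=\bigsqcup_a X_a$ is compact, metrizable and zero-dimensional, and the maps $x\mapsto x\cdot b$ are continuous. The teams form a closed subset of $\bigsqcup_{H\subseteq\Ag}\prod_{a\in H}X_a$, hence a compact space. Adjacency of vertices and meeting of teams are therefore closed relations. In particular, $N_k$ preserves closed sets and $\inn_k$ preserves open sets. A map from $X$ to a finite set has \emph{radius $r$} if its value at $x$ depends only on the restriction of $x$ to routes of length at most $r$. By compactness, the continuous maps are those of finite radius.

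\begin{lemma}[Grafting]\label{lem:graft}
Let $S$ be a scenario and let $g:V(S)\to X$ preserve colors and inputs. There is a morphism $h:S\to X$ with the following property. For all $v$ and $r$, the views $h(v)$ and $g(v)$ agree on routes of length at most $r$, provided that
\begin{equation}\label{eq:graft}
g(u)(ab\rho)=g(u')(b\rho)
\end{equation}
whenever $\dist(u,v)<r$, the vertex $u'$ is a neighbor of $u$, and $ab\rho$ is a route of length at most $r$ with $a=\chi(u)$ and $b=\chi(u')$.
\end{lemma}

\begin{proof}
Let $a_0\ldots a_k$ be a route with $a_0=\chi(v)$. Follow it in $S$ as far as possible. This gives a unique sequence $v=u_0,\ldots,u_j$ of successive neighbors with $\chi(u_i)=a_i$. Put $h(v)(a_0\ldots a_k):=g(u_j)(a_j\ldots a_k)$. If $v'$ is the $b$-colored neighbor of $v$, the definition gives $h(v)\cdot b=h(v')$. Hence $h$ is a morphism. Under the proviso, $g(u_i)(a_i\ldots a_k)$ does not depend on $i\leq j$ when $k\leq r$.
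\end{proof}

If every vertex of $S$ has a neighbor of every other color, then $h(v)$ assigns to a route the input found at its end. The next proposition is a version of Reznik's converse \cite[Theorem~7.1]{Reznik} to the covering argument of \cite{FLM}. A proof for our setting is given in Appendix~\ref{app:views}.

\begin{proposition}\label{prop:views}
A task is solvable in $r$ rounds iff $X$ has a solution of radius $r$. Hence it is solvable iff $X$ has a continuous solution.
\end{proposition}

That proof maps the teams of $X$, and by Lemma~\ref{lem:graft} those of any scenario, into tails of $M_r$. Teams sharing an $a$-colored vertex yield hyperedges related by $\vartriangleright_a$. A scenario is thus a pattern of beliefs that liars can sustain for any number of rounds.

\begin{example}\label{ex:vote}
Consider the following \emph{graded vote}, a variant of a task in \cite{Lamport}. The inputs are $0$ and $1$ and the outputs are $0,\ldots,k$. Outputs of correct agents may differ by at most one. If all $n$ agents are correct and have input $i$, they must output $ki$. This task is solvable for every $t$: a view outputs $\max(0,k-m)$, where $m\leq\infty$ is the length of a shortest route with value $1$.

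Now let $3\leq n\leq3t$ and split $\Ag$ into three non-empty blocks of size at most $t$. Place a copy of block $i\bmod 3$ at each $i\in\mathbb Z$ and let any two consecutive copies form a team. Assign input $0$ for $i\leq0$ and input $1$ otherwise. On this scenario, a solution of $X$ of radius $r$ yields output $0$ at position $-r$ and output $k$ at position $r+1$. Hence $2r+1\geq k$. So, beyond one third, the number of rounds cannot be bounded in terms of $n$ and $t$.
\end{example}

\begin{definition}[Robustness]
A solution $\beta$ of a finite scenario $P$ is \emph{$r$-robust} if, for every finite scenario $S$, every $U\subseteq V(S)$ and every morphism $f:S[U]\to P$, some solution of $S$ agrees with $\beta\circ f$ on $\inn_r(U)$. It is \emph{robust} if it is $r$-robust for some $r$.
\end{definition}

An $r$-robust solution has the same property for infinite $S$. Indeed, a vertex of $\inn_r(U)$ stays in the $r$-interior when $S$ and $U$ are restricted to a finite set containing it, so the claim follows from the compactness of $V(\Delta)^{V(S)}$.

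\begin{lemma}\label{lem:necessary}
If a task is solvable in $r$ rounds, then every finite scenario $P$ has an $r$-robust solution.
\end{lemma}

\begin{proof}
Let $\sigma$ be a solution of $X$ of radius $r$. Take a morphism $h_P:P\to X$ by Lemma~\ref{lem:graft} and put $\beta:=\sigma\circ h_P$. Given $S$, $U$ and $f$, extend $h_P\circ f$ to a map $g:V(S)\to X$ that preserves colors and inputs, and let $h$ be as in Lemma~\ref{lem:graft}. If $v\in\inn_r(U)$ and $\dist(u,v)<r$, then every team containing $u$ lies in $U$ and is mapped by $g$ to a team. This gives \eqref{eq:graft}. Hence the solution $\sigma\circ h$ agrees with $\beta\circ f$ at $v$.
\end{proof}

\section{Scenarios Below the Threshold}\label{sec:structure}

In this section, we assume $5t<2n$. A \emph{walk} in a scenario is a sequence of teams in which consecutive teams meet. It is \emph{straight} if no three consecutive teams have a common color. A \emph{line} is a straight walk indexed by $\mathbb Z$. Teams may be repeated, so a finite scenario can contain a line. Morphisms preserve straight walks. We will often use the following immediate property of scenarios:
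\begin{equation}\label{eq:triple}
\text{if $e$ meets $d$ and $d'$, and $d\cap d'=\emptyset$, then $d,e,d'$ have no common color.}
\end{equation}
In particular, a shortest walk between two vertices is straight. The bound on $t$ enters only through the next lemma.

\begin{lemma}[Forbidden Configurations]\label{lem:count}
None of the following exists, where $i$ and $j$ range over $\{1,2,3\}$:
\begin{enumerate}
\item teams $d,e_1,e_2,e_3$ such that $d,e_i,e_j$ have no common color whenever $i\neq j$,
\item teams $d_1,d_2,d_3,e_1,e_2,e_3$ such that $d_i,e_i,e_j$ have no common color whenever $i\neq j$,
\item teams $d,d',e_1,e_2,e_3$ such that $e_1,e_2,e_3$ have no common color and, for each $i$, neither do $d,d',e_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Give the teams weights with sum $W$. Every team has more than $3n/5$ colors, so some color occurs in teams of total weight more than $3W/5$. In each case, we give weights for which this fails.

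In case~1, give $d$ weight $2$ and each $e_i$ weight $1$. Then $W=5$ and every color has weight at most $3$. In case~2, give each $e_i$ weight $3$ and each $d_i$ weight $2$, so $W=15$. A color that occurs in $0$, $1$, $2$ or $3$ of the $e_i$ occurs in at most $3$, $3$, $1$ or $0$ of the $d_i$, respectively. Its weight is at most $9$. In case~3, give $d$ and $d'$ weight $2$ and each $e_i$ weight $1$. Then $W=7$ and every color has weight at most $4$.
\end{proof}

\begin{lemma}[Domination]\label{lem:dom}
Let $e_{-2k},\ldots,e_{2k}$ be a straight walk and let $d_0,\ldots,d_k$ be a walk such that $d_0$ meets $e_0$. Then $d_k$ meets some $e_j$. In particular, every team in the component of a line meets a team of that line.
\end{lemma}

\begin{proof}
By induction, it suffices to treat $k=1$. Suppose that $d_1$ meets none of $e_{-2},\ldots,e_2$. By \eqref{eq:triple}, the teams $d_1,d_0,e_j$ have no common color whenever $d_0$ meets $e_j$. So $d_0$ does not meet three consecutive $e_j$, by case~3 of Lemma~\ref{lem:count}. If $d_0$ meets neither $e_{-1}$ nor $e_1$, then \eqref{eq:triple} and straightness give case~1, with $e_0$ in the role of $d$ and $e_{-1},e_1,d_0$ as the other teams. Up to symmetry, $d_0$ therefore meets $e_0$ and $e_1$, but neither $e_{-1}$ nor $e_2$. Now \eqref{eq:triple} and straightness give case~2, with $(e_0,e_1,d_0)$ in the role of $(e_1,e_2,e_3)$ and $(e_{-1},e_2,d_1)$ in the role of $(d_1,d_2,d_3)$. This is a contradiction.
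\end{proof}

\begin{lemma}[Bounded Width]\label{lem:width}
In any scenario, at most $n^{11}$ vertices have distance exactly $k$ from a given vertex $v$.
\end{lemma}

\begin{proof}
Since $|N_k(v)|\leq n^k$, we may assume $k\geq7$. Fix a shortest path from $v$ to each vertex at distance $k$. Suppose that the paths to $u$ and $u'$ pass through the same vertex at distance $4$ from $v$. It suffices to show $\dist(u,u')\leq7$.

Let $e_1,\ldots,e_k$ and $d_1,\ldots,d_k$ be teams containing the successive edges of these two paths. The vertices of $e_i$ and of $d_i$ have distance $i-1$ or $i$ from $v$. So both walks are straight, and $d_i$ can meet $e_j$ only if $|i-j|\leq1$. We know that $d_4$ meets $e_4$. If $4\leq i\leq k-3$ and $d_i$ meets $e_j$, then $3\leq j\leq k-2$, and so $d_{i+1}$ meets some $e_{j'}$ by Lemma~\ref{lem:dom}. Hence $d_{k-2}$ meets some $e_j$ with $j\geq k-3$. The walk $d_k,d_{k-1},d_{k-2},e_j,\ldots,e_k$ joins $u'$ to $u$ and has at most seven teams.
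\end{proof}

\begin{lemma}[Injectivity]\label{lem:inj}
If a scenario $G$ contains no line, then every morphism from a connected scenario to $G$ is injective.
\end{lemma}

\begin{proof}
Suppose that $u\neq v$ have the same image. A shortest walk from $u$ to $v$ is straight. It has at least three teams, since $u$ and $v$ have the same color. Its image is a straight walk $d_0,\ldots,d_k$ with $k\geq2$ in which $d_0$ meets $d_k$. Choose $i$ and $j\geq i+2$ with $j-i$ minimal such that $d_i$ meets $d_j$. We claim that the periodic repetition of $d_i,\ldots,d_j$ is a line. This is clear if $j=i+2$. Otherwise, minimality gives $d_{j-1}\cap d_i=\emptyset$ and $d_j\cap d_{i+1}=\emptyset$, and \eqref{eq:triple} applies to the two new triples.
\end{proof}

\section{Characterization and Decidability}\label{sec:decidable}

We continue to assume $5t<2n$ until Theorem~\ref{th:dec}, and we fix a task $\Delta$. Our aim is a converse of Lemma~\ref{lem:necessary}. We will find a clopen set $C\subseteq X$ that cuts all lines, and a solution of $X$ that is continuous on $C$. The last part of the following topological lemma then gives a continuous solution. Its proof is in Appendix~\ref{app:top}.

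\begin{lemma}\label{lem:top}
Let $Y\subseteq X$ be closed and let $P$ be a finite labeled hypergraph.
\begin{enumerate}
\item\label{top:ext} Every continuous morphism $X[Y]\to P$ extends to a continuous morphism $X[U]\to P$ for some clopen $U\supseteq Y$.
\item\label{top:sep} Consider a graph on $Y$ whose edge relation is closed and contained in the adjacency relation of $X$, and whose components have bounded size. Let $K$ be a closed union of components and let $W\supseteq K$ be open. Then there is a union of components $K'$, clopen in $Y$, with $K\subseteq K'\subseteq W$.
\item\label{top:fill} Let $C$ be clopen in $Y$ and suppose that deleting $C$ from the adjacency graph of $X[Y]$ leaves components of bounded size. If some morphism $X[Y]\to P$ is continuous on $C$, then there is a continuous morphism $X[Y]\to P$.
\end{enumerate}
\end{lemma}

\noindent\emph{Scenarios as words.} A \emph{slice} is a scenario on a subset of $\{0,1\}\times\{1,\ldots,n^{11}\}$. The first coordinate divides it into a left and a right \emph{layer}. A non-empty word of slices is \emph{admissible} if, for any two consecutive slices, the right layer of the first equals the left layer of the second as an induced labeled hypergraph, and gluing along this layer gives a scenario. Gluing all slices of an admissible word $\mu$ gives a scenario $[\mu]$, because the teams through a vertex lie in two consecutive slices. If $|\mu|\geq3$ and $\mu\mu$ is admissible, we may also glue the last layer of $[\mu]$ to the first. This gives a scenario $\mu^\circ$ with a canonical morphism $[\mu^m]\to\mu^\circ$ for every $m\geq1$. By Lemma~\ref{lem:width}, every ball in a scenario has the form $[\mu]$, where the layers are the (possibly empty) spheres around its center.

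Let $R(\mu)$ be the set of pairs obtained by restricting a solution of $[\mu]$ to the first and to the last layer. Then $R(\mu\nu)$ is the composition of the relations $R(\mu)$ and $R(\nu)$. The \emph{type} of $\mu$ consists of its first slice, its last slice and $R(\mu)$. There are finitely many types. In a long admissible word, color each pair of layers whose indices are divisible by three with the type of the factor between them. Ramsey's theorem provides a monochromatic triangle. So we can compute from $\Delta$ a number $\ell$ such that every admissible word of length $\ell$ has a factorization $\alpha\mu\nu\zeta$ in which $|\mu|\geq3$ and the words $\mu$, $\nu$, $\mu\nu$ have the same type. Here $\alpha$ and $\zeta$ may be empty. For all $m\geq1$, it follows that
\begin{equation}\label{eq:pump}
\alpha\mu^{2m}\zeta\text{ is admissible}\qquad\text{and}\qquad R(\mu^m)=R(\mu)=R(\nu).
\end{equation}
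Moreover, $\alpha\mu^{2m}\zeta$ and $\alpha\mu\nu\zeta$ have the same last slice. For every $x\in X$, we fix such a representation $X[N_\ell(x)]=[\alpha\mu\nu\zeta]$.

Put $L:=3\ell+4$. Let $P_\Delta$ be the disjoint union of all scenarios with at most $n^{L+1}$ vertices, one from each isomorphism class. It is finite and computable from $\Delta$. For each $x$, it contains a copy of the corresponding $\mu^\circ$.\medskip

\noindent\emph{Cutting the lines.} Write $G_x:=X[N_L(x)]$, and let $Q$ be the set of all $x$ such that $G_x$ contains a line.

\begin{definition}[Tube]
A \emph{tube over $x\notin Q$} is a clopen set $T\subseteq X$ with a continuous morphism $f:X[T]\to G_x$ such that every $y\in T$ with $\dist(x,f(y))<L$ has all its neighbors in $T$. We call $\dist(x,f(y))$ the \emph{depth} of $y$. The \emph{inner part} of $T$ consists of the points of depth at most $\ell$, and the \emph{core} of those of depth at most $|\alpha\mu|$. The components of $X[T]$ are called \emph{sheets}.
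\end{definition}

The inner part and the core are clopen. By Lemma~\ref{lem:inj}, $f$ is injective on every sheet, so sheets have bounded size. If $y$ has depth at most $L-k$, then $N_k(y)$ lies in the sheet of $y$. Every clopen union of sheets is again a tube over $x$.

\begin{lemma}\label{lem:tubes}
The following statements hold.
\begin{enumerate}
\item\label{tube:exist} For every $x\notin Q$, there is a tube $(T,f)$ over $x$ with $x\in T$ and $f(x)=x$.
\item\label{tube:block} If the component of a line in $X$ contains a point of the inner part of a tube, then some team of the line is contained in the core of that tube.
\item\label{tube:per} There are a clopen set $U\supseteq Q$ and a continuous morphism $g:X[U]\to P_\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For part~(\ref{tube:exist}), extend the identity of $G_x$ to a continuous morphism $f:X[T_0]\to G_x$ with $T_0$ clopen, by Lemma~\ref{lem:top}~(\ref{top:ext}). By Lemma~\ref{lem:inj}, $f$ is injective on each component of $X[T_0]$. So these components have bounded size, and $N_L(x)$ is one of them. It lies in the open set of those $y\in T_0$ that have depth $L$ or belong to $\inn_1(T_0)$. Lemma~\ref{lem:top}~(\ref{top:sep}) gives a clopen union of components $T$ between these two sets. If $y\in T$ has depth less than $L$, then every team through $y$ lies in $T_0$, and hence in $T$.

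For part~(\ref{tube:block}), let $y$ be such a point in a tube over $x$. By Lemma~\ref{lem:dom}, we may index the line so that $e_0$ contains a vertex $y_0$ with $\dist(y,y_0)\leq1$. The teams $e_j$ with $|j|\leq2\ell+2$ lie in $N_{2\ell+4}(y)$, hence in the tube. Their images form a straight walk in $G_x$. Since $y_0$ has depth at most $\ell+1$, there is a walk $f(e_0)=d_0,\ldots,d_k$ in $G_x$ with $x\in d_k$ and $k\leq\ell+1$. By Lemma~\ref{lem:dom}, $d_k$ meets some $f(e_j)$. All vertices of this $e_j$ have depth at most $2$, so they lie in the core.

For part~(\ref{tube:per}), we first show that $Q$ is closed. Let $x\notin Q$ and take a tube as in part~(\ref{tube:exist}). If $f(y)=x$, then $f$ restricts to a morphism $G_y\to G_x$, so $y\notin Q$. Thus $f^{-1}(x)$ is a neighborhood of $x$ that misses $Q$. Next, the component of a point $x\in Q$ lies in $N_{L+1}(x)$ by Lemma~\ref{lem:dom}. Hence the components of $X[Q]$ have at most $n^{L+1}$ vertices, and there is a morphism $X[Q]\to P_\Delta$. Apply Lemma~\ref{lem:top}~(\ref{top:fill}) with $C=\emptyset$, and then Lemma~\ref{lem:top}~(\ref{top:ext}).
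\end{proof}

From now on, $U$ and $g$ are as in Lemma~\ref{lem:tubes}~(\ref{tube:per}).

\begin{lemma}[Markers]\label{lem:markers}
Let $r\geq0$. There are finitely many tubes and a clopen set $C_0$ with the following properties, where $A$ is the union of the inner parts and $C$ is the union of $C_0$ and the cores:
\begin{enumerate}
\item the inner parts are pairwise disjoint, and $C_0\subseteq\inn_r(U\setminus A)$,
\item deleting $C$ from the adjacency graph of $X$ leaves components of bounded size.
\end{enumerate}
\end{lemma}

\begin{proof}
Say that a walk \emph{avoids} a clopen set $D$ if none of its teams is contained in $D$. Let $\Lambda(D)$ be the union of the components of $X$ that contain a line avoiding $D$. These lines form a compact shift-invariant set of sequences of teams. By Lemma~\ref{lem:dom}, $\Lambda(D)$ consists of the points within distance one of the team $e_0$ of such a line. Hence $\Lambda(D)$ is closed.

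By Lemma~\ref{lem:tubes}~(\ref{tube:exist}) and compactness, there are tubes $(T_i,f_i)$ over points $x_i$, for $1\leq i\leq s$, such that the sets $f_i^{-1}(x_i)$ cover $X\setminus U$. We shrink them one after the other to tubes $T'_i$ with inner parts $A_i$ and cores $C_i$. Write $\Lambda_i:=\Lambda(C_1\cup\dots\cup C_i)$, so that $\Lambda_0=\Lambda(\emptyset)$. By Lemma~\ref{lem:tubes}~(\ref{tube:block}), $\Lambda_i$ always misses $A_1\cup\dots\cup A_i$. The set $\Lambda_{i-1}\cap T_i$ is a closed union of sheets of $T_i$. By Lemma~\ref{lem:top}~(\ref{top:sep}), it is contained in a clopen union of sheets $T'_i$ that misses $A_1\cup\dots\cup A_{i-1}$. This completes the construction and makes the inner parts disjoint.

A point of $\Lambda_i\cap f_i^{-1}(x_i)$ would lie in $\Lambda_{i-1}\cap T_i\subseteq T'_i$, and hence in $A_i$, which is impossible. Therefore $\Lambda_s\subseteq U\setminus A$. Being a union of components, the closed set $\Lambda_s$ even lies in the open set $\inn_r(U\setminus A)$. Choose a clopen set $C_0$ between the two.

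A line that avoids $C_1\cup\dots\cup C_s$ lies in $\Lambda_s\subseteq C_0$. So no line avoids $C$. By compactness, the straight walks that avoid $C$ have bounded length. Two distinct vertices that are joined by a path outside $C$ are joined by a walk that avoids $C$, and a shortest such walk is straight by \eqref{eq:triple}. Their distance in $X$ is therefore bounded. Since $|N_k(x)|\leq n^k$, this proves the second property.
\end{proof}

\noindent\emph{Choosing outputs on the cuts.} We now use robustness. The inner parts of the tubes are replaced by long periodic stretches, the resulting scenario is solved, and the stretches are contracted again.

\begin{lemma}[Pumping]\label{lem:pumping}
Suppose that $P_\Delta$ has an $r$-robust solution $\beta$, and let $C$ be as in Lemma~\ref{lem:markers}. Then $X$ has a solution that is continuous on $C$.
\end{lemma}

\begin{proof}
Put $m:=r+1$. We modify $X$, ignoring its topology. Consider a sheet $Z$ of one of the tubes $(T,f)$ from Lemma~\ref{lem:markers}, over a point $x$ with $X[N_\ell(x)]=[\alpha\mu\nu\zeta]$. Delete the vertices of $Z$ of depth less than $\ell$ and all teams containing them. These teams lie in the inner part of $Z$. Add a fresh copy $D_Z$ of $[\alpha\mu^{2m}\zeta]$, and identify each $y\in Z$ of depth $\ell$ with the vertex of the last layer of $D_Z$ that corresponds to $f(y)$. Since the inner parts are disjoint, we can do this for all sheets of all tubes simultaneously. Call the result $S$.

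\emph{$S$ is a scenario.} The teams through a vertex of $X\setminus A$ are unchanged, and those through a new vertex lie in one $D_Z$. Now let $y\in Z$ have depth $\ell$. Its neighbors in $S$ lie in the last slice of $D_Z$ or are vertices of $Z$ of depth $\ell+1$. That slice is a copy of the last slice of $X[N_\ell(x)]$, and $f$ is injective on $Z$. So the neighbors of $y$ correspond injectively to neighbors of $f(y)$ of the same colors.

\emph{Solving $S$.} Let $U^*$ consist of $U\setminus A$ and, in each $D_Z$, all layers of the factor $\mu^{2m}$ except its first and last. Map $U\setminus A$ to $P_\Delta$ by $g$, and map the other vertices canonically to the copy of $\mu^\circ$ in $P_\Delta$. A team contained in $U^*$ either lies in one of these factors or is a team of $X[U\setminus A]$. So we have defined a morphism $f^*:S[U^*]\to P_\Delta$. The set $\inn_r(U^*)$ contains $C_0$ and the middle layer of each factor $\mu^{2m}$. By robustness, $S$ has a solution $\sigma^*$ that agrees with $\beta\circ f^*$ on these vertices. In particular, its values on the middle layer are the same for all sheets of a given tube.

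\emph{Returning to $X$.} Apply \eqref{eq:pump} to the two halves of the factor $\mu^{2m}$ in $D_Z$. This turns $\sigma^*$ into a solution $\sigma_Z$ of $X[N_\ell(x)]$ with the same values on the last layer, and with the values of the middle layer on the sphere of radius $|\alpha\mu|$. No team has vertices on both sides of this sphere. So we may choose the restriction of $\sigma_Z$ to $N_{|\alpha\mu|}(x)$ to be the same for all sheets $Z$ of the tube.

Define $\sigma$ to be $\sigma_Z\circ f$ on the inner part of each sheet $Z$, and $\sigma^*$ elsewhere. Then $\sigma$ agrees with $\sigma^*$ on all vertices that were not deleted. Hence it sends the teams that were not deleted to teams of $\Delta$. It does the same for the deleted teams, because $f$ maps them to teams of $X[N_\ell(x)]$. Finally, $\sigma$ equals $\beta\circ g$ on $C_0$, and on each core it is a fixed function of $f$. So it is continuous on $C$.
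\end{proof}

We have now established both directions of our characterization.

\begin{theorem}[Characterization]\label{th:char}
Let $5t<2n$. For every task $\Delta$, the following are equivalent:
\begin{enumerate}
\item $\Delta$ is solvable,
\item every finite scenario has a robust solution,
\item the finite scenario $P_\Delta$ has a robust solution.
\end{enumerate}
\end{theorem}

\begin{proof}
The first statement implies the second by Lemma~\ref{lem:necessary}, and the second trivially implies the third. Assume the third. By Lemmas~\ref{lem:markers} and~\ref{lem:pumping}, we can apply Lemma~\ref{lem:top}~(\ref{top:fill}) with $Y=X$ and $P=\Delta$. So $X$ has a continuous solution, and $\Delta$ is solvable by Proposition~\ref{prop:views}.
\end{proof}

\begin{lemma}\label{lem:robustdec}
Let $5t<2n$. Given a task, a finite scenario $P$ and a solution $\beta$ of $P$, it is decidable whether $\beta$ is robust.
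\end{lemma}

\begin{proof}
In the definition of robustness, it suffices to consider connected $S$, and these have the form $[\mu]$. We encode a triple $([\mu],U,f)$ by decorating each slice of $\mu$ with a partial map to $V(P)$. Whether a word over this finite alphabet encodes such a triple can be checked on single letters and on pairs of consecutive letters. Sets of vertices of $[\mu]$, and maps from its vertices to $V(\Delta)$, are described by a fixed number of sets of positions. Hence we can effectively write down the following sentence of cost monadic logic:
\begin{quote}
If the word encodes a triple $(S,U,f)$, then there is a solution $\sigma$ of $S$ such that, for every $v\in U$ with $\sigma(v)\neq\beta(f(v))$, there is a set $Z$ of positions with $|Z|\leq N$ whose slices contain a path from $v$ to a vertex outside $U$.
\end{quote}
If $\beta$ is $r$-robust, the sentence holds in all words for $N=r$. If it holds in all words for some $N$, then $\beta$ is $2n^{11}N$-robust, because a slice has at most $2n^{11}$ vertices. The claim follows from Fact~\ref{fact:cost}.
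\end{proof}

\begin{theorem}[Decidability]\label{th:dec}
If $5t<2n$ or $n\leq3$, then it is decidable whether a given task is solvable.
\end{theorem}

\begin{proof}
If $5t<2n$, compute $P_\Delta$ and test its finitely many solutions for robustness. This is effective by Lemma~\ref{lem:robustdec} and correct by Theorem~\ref{th:char}. The remaining cases are $(n,t)=(2,1)$ and $(n,t)=(3,2)$. Here singletons are teams, and every view $x$ also lies in a team $\{x,x\cdot b\}$ of size two. Remove from $\Delta$ every team containing a vertex $v$ for which $\{v\}$ is not a team, and then remove all singletons. This gives a task for $t-1$ liars for which $X$ has the same solutions. Since $5(t-1)<2n$, we are done by Proposition~\ref{prop:views}.
\end{proof}

\section{Undecidability}\label{sec:undecidable}

We now assume $n\geq4$ and $5t\geq2n$. Then the first configuration of Lemma~\ref{lem:count} can be realized. More precisely, there is a partition of $\Ag$ into non-empty blocks $\Ag_1,\ldots,\Ag_4$ such that each of
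\begin{equation}\label{eq:blocks}
\Ag_1\cup\Ag_2\cup\Ag_3,\qquad \Ag_1\cup\Ag_4,\qquad \Ag_2\cup\Ag_4,\qquad \Ag_3\cup\Ag_4
\end{equation}
has at least $n-t$ elements. If $n-t\leq2$, any partition will do. Otherwise, take $|\Ag_4|=t$ and give each other block at least $\max(1,n-2t)$ agents. This is possible because $3(n-2t)\leq n-t$. We fix agents $a\in\Ag_1$, $b\in\Ag_2$, $c\in\Ag_3$ and $d\in\Ag_4$.

Let $\mathcal M$ be a Turing machine that starts on a blank one-way tape, never leaves the tape, and moves its head in every step until it halts. Let $\gamma(i,j)$ be the content of cell $i\geq0$ after $j$ steps, including the state if the head is there. A halting configuration is repeated forever. Put $\gamma(-1,j):=\#$ and
\[
\theta(i,j):=(\gamma(i-1,j),\,\gamma(i,j),\,\gamma(i+1,j)).
\]
The symbols come from a finite alphabet $\Gamma$, and from $\mathcal M$ one can compute a map $\varphi:\Gamma^3\to\Gamma$ with $\gamma(i,j+1)=\varphi(\theta(i,j))$.

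A \emph{board} is a set with two self-maps $\we$ (west) and $\so$ (south), in which each point has an input in $I:=\{0,1\}^2$. The two bits say whether the point is a \emph{wall} and whether it is a \emph{floor}. A \emph{labeling} assigns to each point $z$ a tile $\tau(z)\in\Gamma^3$, two flags $p(z),q(z)\in\{0,1\}$ and a mark $\kappa(z)\in\{1,2,3\}$. It is \emph{correct} if the following rules hold at every $z$:
\begin{enumerate}[label=(R\arabic*),leftmargin=3em]
\item If $z$ is a wall, then $\tau(z)_1=\#$. If $z$ is a floor, then $\tau(z)_2$ is $\gamma(0,0)$ if $z$ is also a wall, and blank otherwise.
\item If $z$ is not a wall and $p(z)=0$, then $\tau(z)_1=\tau(\we z)_2$ and $\tau(z)_2=\tau(\we z)_3$.
\item If $z$ is not a floor and $q(z)=0$, then $\tau(z)_2=\varphi(\tau(\so z))$.
\item If $p(z)=1$, then either exactly one of $z,\we z$ is a floor, or neither is and we have $p(\so z)=1$ or $\kappa(\so\we z)\neq\kappa(\we\so z)$.
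\item If $q(z)=1$, then either exactly one of $z,\so z$ is a wall, or neither is and we have $q(\we z)=1$ or $\kappa(\so\we z)\neq\kappa(\we\so z)$.
\end{enumerate}
A flag suspends a rule of the computation, but it has to be traced back to a place where the board is not a grid. The marks certify such places. This use of marks is due to Reznik \cite[Section~4]{Reznik}.

We turn the rules into a task $\Delta_{\mathcal M}$. A \emph{record} consists of an input, a tile, two flags and a mark. An output is a tuple $o=(o_0,o_\we,o_\so,o_{\so\we},o_{\we\so})$ of records that satisfies (R1)--(R5) at $z$ when it is read as describing $z$, $\we z$, $\so z$, $\so\we z$ and $\we\so z$. A set of at least $n-t$ agents with inputs and outputs is a team of $\Delta_{\mathcal M}$ iff the following hold:
\begin{enumerate}[label=(T\arabic*),leftmargin=3em]
\item if $a$ occurs with output $o$, then her input is the one in $o_0$, and each of $b,c,d$ that occurs has output $o$,
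\item if $b$ and $d$ occur with outputs $o$ and $o'$, then $o'_0=o_\we$ and $o'_\so=o_{\so\we}$,
\item if $c$ and $d$ occur with outputs $o$ and $o'$, then $o'_0=o_\so$ and $o'_\we=o_{\we\so}$.
\end{enumerate}

\begin{lemma}\label{lem:halts}
If $\mathcal M$ halts, then $\Delta_{\mathcal M}$ is solvable.
\end{lemma}

\begin{proof}
Make $X_a$ into a board by means of the homeomorphisms $\we z:=z\cdot b\cdot d\cdot a$ and $\so z:=z\cdot c\cdot d\cdot a$. We first construct a continuous correct labeling. Since $\mathcal M$ halts, there is $K\geq1$ such that $\theta(i,j)=\theta(\min(i,K),\min(j,K))$ for all $i,j\geq0$. Let $\xi(z)$ be the least $i<K$ for which $\we^iz$ is a wall, and $K$ if there is none. Define $\eta(z)$ likewise, using $\so$ and floors. These maps are continuous. If $z$ is not a wall, then $\xi(z)=\min(K,\xi(\we z)+1)$, and similarly for $\eta$. Put $\tau(z):=\theta(\xi(z),\eta(z))$. Let $p(z)=1$ iff $\eta(z)\neq\eta(\we z)$, and let $q(z)=1$ iff $\xi(z)\neq\xi(\so z)$. Then (R1)--(R3) hold.

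Say that $\so\we z$ and $\we\so z$ are \emph{in conflict} if $(\xi,\eta)$ takes different values on them. Each point is in conflict with at most two others, because $\we$ and $\so$ are bijections. Go through the finitely many level sets of $(\xi,\eta)$ in turn. Give each point the least mark not carried by a conflicting point that has already been marked. The level sets are clopen and contain no conflicts. So $\kappa$ is continuous, and conflicting points have different marks.

To check (R4), let $p(z)=1$. Then $z$ and $\we z$ are not both floors. If neither is, the recursion for $\eta$ gives $\eta(\so z)\neq\eta(\so\we z)$. Hence $\eta(\so z)\neq\eta(\we\so z)$, in which case $p(\so z)=1$, or $\eta(\we\so z)\neq\eta(\so\we z)$, in which case the marks differ. Rule (R5) is symmetric.

Let $o(z)$ be the tuple of records of $z$, $\we z$, $\so z$, $\so\we z$ and $\we\so z$, and let every view $x$ output $o(x\cdot a)$. This is continuous and satisfies (T1). Suppose that a team contains views $x_b$ of $b$ and $x_d$ of $d$, and put $z:=x_b\cdot a$. Then $x_d\cdot a=z\cdot b\cdot d\cdot a=\we z$, which gives (T2). The argument for (T3) is the same. By Proposition~\ref{prop:views}, the task is solvable.
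\end{proof}

\begin{lemma}\label{lem:solvable}
If $\Delta_{\mathcal M}$ is solvable in $r$ rounds, then $\mathcal M$ halts within $r+1$ steps.
\end{lemma}

\begin{proof}
Consider the board $\mathbb Z^2$ with $\we(i,j)=(i-1,j)$ and $\so(i,j)=(i,j-1)$. Its walls are the points with $i=0$ and its floors are those with $j=0$. On $\mathbb Z^2\times\Ag$, give all vertices over $z$ the input of $z$, and take for each $z$ the teams
\[
\begin{array}{ll}
\{z\}\times(\Ag_1\cup\Ag_2\cup\Ag_3), & \quad(\{z\}\times\Ag_2)\cup(\{\we z\}\times\Ag_4),\\[2pt]
\{z\}\times(\Ag_1\cup\Ag_4), & \quad(\{z\}\times\Ag_3)\cup(\{\so z\}\times\Ag_4).
\end{array}
\]
They are large enough by \eqref{eq:blocks}. Every vertex has exactly one neighbor of every other color, so this is a scenario. Compose its morphism to $X$ from Lemma~\ref{lem:graft} with a solution of radius $r$. By (T1), the agents $a,b,c,d$ over $z$ have a common output $o(z)$. By (T1)--(T3), the records $o(z)_0$ form a correct labeling of $\mathbb Z^2$.

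On this board, $\so\we=\we\so$, and $z$ is a floor iff $\we z$ is. So (R4) and induction on $j$ give $p(i,j)=0$ for $j\geq0$. Likewise, $q(i,j)=0$ for $i\geq0$. Rules (R1)--(R3) now give $\tau(i,j)=\theta(i,j)$ for all $i,j\geq0$, again by induction on $j$. A path of length at most $r$ that starts in row $r+1$ or $r+2$ does not reach a floor. Hence the views over $(i,r+1)$ and $(i,r+2)$ agree on routes of length at most $r$, and $\theta(i,r+1)=\theta(i,r+2)$ for all $i\geq0$. So the head does not move in step $r+2$.
\end{proof}

Together with the previous section, this yields the announced classification.

\begin{theorem}[The Two-Fifths Threshold]\label{th:main}
Fix integers $0\leq t<n$. The solvability of finite tasks for $n$ agents with at most $t$ liars is decidable if and only if $n\leq3$ or $5t<2n$. In these cases, one can compute, for every solvable task, a decision map that uses the least possible number of rounds. In all other cases, the unsolvable tasks are not recursively enumerable, and no computable function of the task bounds the number of rounds needed by solvable tasks.
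\end{theorem}

\begin{proof}
Decidability is Theorem~\ref{th:dec}. An optimal decision map is found by trying $r=0,1,\ldots$ in turn. If $n\geq4$ and $5t\geq2n$, then Lemmas~\ref{lem:halts} and~\ref{lem:solvable} show that the computable map $\mathcal M\mapsto\Delta_{\mathcal M}$ reduces the halting problem to solvability. Solvability in a given number of rounds is decidable. So a total computable bound on the rounds, or an enumeration of the unsolvable tasks, would make solvability decidable.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We defined a lying update on directed hypergraph models and determined all pairs $(n,t)$ for which one can decide whether honest agents can solve a finite task by a deterministic synchronous protocol without signatures. Below two fifths, every unsolvable task is witnessed by a finite scenario without a robust solution. From two fifths onwards, with at least four agents, no sound and recursively axiomatized calculus, doxastic or otherwise, proves all impossibility results.

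Our decision procedure is not efficient, and we have not determined the complexity of the problem or the worst-case number of rounds for $n/3\leq t<2n/5$. It also remains open which non-threshold families of possible liars give a decidable problem. Our proofs cover two kinds of families: those whose honest sets exclude the three configurations of Lemma~\ref{lem:count}, and those that admit a partition as in \eqref{eq:blocks}. Randomized protocols and incomplete networks are further cases that we have not treated.

\appendix

\section{Proof of Proposition~\ref{prop:views}}\label{app:views}

\emph{From decision maps to solutions.} Put $s_0(x):=(\chi(x),\iota(x))$ and $s_{k+1}(x):=(\chi(x),(s_k(x\cdot b))_{b\in\Ag})$. By induction, $s_k$ has radius $k$. Let $\{x_a\mid a\in H\}$ be a team of $X$. Consider an execution in which each $a\in H$ has input $\iota(x_a)$ and never lies, while each $b\notin H$ sends $s_k(x_a\cdot b)$ to $a\in H$ in round $k+1$. Since $x_a\cdot b=x_b$ for $a,b\in H$, each $a\in H$ has state $s_k(x_a)$ after $k$ rounds. Thus $s_r$ maps the team into the tail of a hyperedge of $M_r$. If $\delta$ solves the task in $r$ rounds, then $\delta\circ s_r$ is a solution of $X$ of radius $r$.

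\emph{From solutions to decision maps.} For $s\in\Loc_k^a$ and a route $\rho$ of length at most $k$ starting with $a$, we define the reported value $s\langle\rho\rangle$ by recursion on $k$. For $k=0$, it is $\iota(s)$. Let $k\geq1$ and $s=(a,(m_b)_b)$. If $\rho$ has length less than $k$, put $s\langle\rho\rangle:=m_a\langle\rho\rangle$. If $\rho=ab\rho'$ has length $k$, put $s\langle\rho\rangle:=m_b\langle b\rho'\rangle$.

Suppose that $s$ and $s'$ have colors $a\neq b$ and lie in the tail of a hyperedge of $M_k$. We claim that $s\langle ab\rho\rangle=s'\langle b\rho\rangle$ for all routes $ab\rho$ of length at most $k$. For $k=0$, there are no such routes. For $k\geq1$, the previous state of $s'$ is the entry $m_b$ of $s$, because $b$ has not lied. Hence $s'\langle b\rho\rangle=m_b\langle b\rho\rangle$. This equals $s\langle ab\rho\rangle$ by definition if $ab\rho$ has length $k$, and by the induction hypothesis for $m_a$ and $m_b$ otherwise.

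Let $\sigma$ be a solution of $X$ of radius $r$. For each vertex $s$ of $M_r$, choose a view $g(s)$ that extends $s\langle\cdot\rangle$, and put $\delta:=\sigma\circ g$. Let $e$ be a subset of a tail with $|e|\geq n-t$, regarded as a scenario with a single team. By the claim, $g$ satisfies \eqref{eq:graft} on $e$. Lemma~\ref{lem:graft} gives a morphism $h$ from $e$ to $X$ with $\sigma\circ h=\delta$ on $e$. So $\delta(e)$ is a team of $\Delta$.\qed

\section{Proof of Lemma~\ref{lem:top}}\label{app:top}

\emph{Part~(\ref{top:ext}).} We may assume $Y\neq\emptyset$. Since $X$ is compact and zero-dimensional, the given morphism extends to a continuous map $X\to V(P)$. It preserves colors and inputs on a clopen set $U_0\supseteq Y$. The teams that it does not send to teams form a compact set, and each of them has a vertex outside $Y$. So there are finitely many clopen sets disjoint from $Y$ such that each of these teams has a vertex in one of them. Remove these sets from $U_0$.

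\emph{Part~(\ref{top:sep}).} Let $k$ bound the size of the components. Lying in the same component is a closed relation, being a finite union of compositions of closed relations on a compact space. Hence the space $\bar Y$ of components is compact and metrizable. We show that it is zero-dimensional.

Let $\Omega$ be the finite set of continuous maps $y\mapsto y\cdot a_1\cdots a_j$ with $j\leq k$. Every point in the component of $y$ has the form $\omega(y)$ with $\omega\in\Omega$. Consider the countably many pairs of a clopen set $D\subseteq X$ and a subset $\Omega'\subseteq\Omega$ such that $\omega(D)\cap D=\emptyset$ for all $\omega\in\Omega\setminus\Omega'$. For each pair, the set
\[
\{y\in Y\cap D\mid \omega(y)=y\text{ for all }\omega\in\Omega'\}
\]
is compact and meets every component at most once. So it maps homeomorphically onto a closed zero-dimensional subspace of $\bar Y$. These sets cover $Y$: given $y$, let $\Omega'$ consist of the maps fixing $y$ and take $D\ni y$ small enough. By Fact~\ref{fact:sum}, $\bar Y$ is zero-dimensional. The images of $K$ and $Y\setminus W$ are disjoint compact subsets of $\bar Y$. Hence some clopen set contains the first and misses the second, and we let $K'$ be its preimage.

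\emph{Part~(\ref{top:fill}).} Let $\sigma$ be the given morphism, and let $K$ be one of the finite components that remain after deleting $C$. Choose a continuous map $\sigma_K:Y\to V(P)$ that preserves colors and inputs and agrees with $\sigma$ on $C\cup K$. This is possible because $C$ is clopen in $Y$, $K$ is finite, and every combination of color and input that occurs in $Y$ also occurs in $P$. The union of the teams of $X[Y]$ that $\sigma_K$ does not send to teams is closed. It misses $K$, since every team of $X[Y]$ with a vertex in $K$ lies in $C\cup K$. By part~(\ref{top:sep}), applied to $Y\setminus C$, it also misses some union of components $Y_K\supseteq K$ that is clopen in $Y\setminus C$.

Finitely many of the sets $Y_K$ cover $Y\setminus C$. By taking differences, we may assume that they are disjoint. Use $\sigma$ on $C$ and $\sigma_K$ on each of these sets $Y_K$. The resulting map is continuous. A team of $X[Y]$ either lies in $C$, or has a vertex in some $Y_K$ and lies in $C\cup Y_K$. In both cases, it is sent to a team of $P$.\qed

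\end{document}
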